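\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\renewcommand{\L}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{aex}{Example}[section]

\title{A short proof of the Herv\'e--Ledoux bound for the essential spectral radius of Metropolis--Hastings kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Let $P$ be the Metropolis--Hastings operator on $\L^2(\pi)$ with target density $\pi$ on $\R$ and proposal density $q$. Herv\'e and Ledoux bounded the essential spectral radius of $P$ when $\pi$ is positive and continuous and $q$ is bounded, continuous and of finite range. We derive their theorem from two elementary estimates, with no induction and no approximation argument. Accepted moves that start or end in $[-a,a]$ form a Hilbert--Schmidt operator, and the rest of $P$ is a self-adjoint operator controlled by the inequality $2uv\le u^2+v^2$. The proof gives a sharper bound, which needs neither continuity nor finite range and which is attained for a class of random walk kernels.
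\end{abstract}
\begin{center}
AMS subject classification: 60J10, 47B07

Keywords: Metropolis--Hastings kernel, Essential spectral radius, Schur test
\end{center}

\section{Introduction}

Fix a positive probability density $\pi$ on $\R$ and a Markov transition density $q(x,y)$, called the proposal. The density of accepted moves and the rejection probability are
$$t(x,y):=\min\Big(q(x,y)\,,\,\frac{\pi(y)\,q(y,x)}{\pi(x)}\Big),\qquad r(x):=1-\int_\R t(x,y)\,dy,$$
and the Metropolis--Hastings operator is
$$(Pf)(x):=r(x)f(x)+\int_\R t(x,y)f(y)\,dy .$$
Detailed balance, $\pi(x)t(x,y)=\pi(y)t(y,x)$, makes $P$ a self-adjoint contraction of $\L^2(\pi)$. It also gives two expressions for the symmetric kernel
\begin{equation}\label{def-k}
k(x,y):=\sqrt{t(x,y)\,t(y,x)}=\sqrt{\frac{\pi(x)}{\pi(y)}}\;t(x,y).
\end{equation}

The essential spectral radius of $P$ on $\L^2(\pi)$ is
\begin{equation}\label{def-ress}
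r_{ess}(P):=\lim_n\Big(\inf_{C\ \mathrm{compact}}\|P^n-C\|\Big)^{1/n},
\end{equation}
and $P$ is called quasi-compact when $r_{ess}(P)<1$. For any $\kappa>r_{ess}(P)$, the spectrum of $P$ in $\{|\lambda|\ge\kappa\}$ reduces to finitely many eigenvalues of finite multiplicity \cite{Hen93}. A bound on $r_{ess}(P)$ thus turns the estimation of the spectral gap into an eigenvalue problem.

Herv\'e and Ledoux \cite{HL16} work under the following assumptions:
\begin{itemize}
\item[(i)] $\pi$ is positive and continuous;
\item[(ii)] $q$ is bounded and continuous, and for some $s>0$, $q(x,x+u)=0$ whenever $|u|>s$.
\end{itemize}
Their main theorem states that, for every $a>0$,
\begin{equation}\label{HL}
r_{ess}(P)\le\alpha_a:=\max(r_a\,,\,r'_a+\beta_a),
\end{equation}
where
$$r_a:=\sup_{|x|\le a}r(x),\qquad r'_a:=\sup_{|x|>a}r(x),\qquad \beta_a:=\int_{-s}^s\,\sup_{|x|>a}k(x,x+u)\,du .$$
The purpose of this note is to give a short proof of (\ref{HL}). The whole proof is in Section~\ref{sec-proof}.

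The only earlier proof of (\ref{HL}) known to us is the original one. It splits $P$ into four operators according to whether a move is accepted and whether it \emph{starts} in $[-a,a]$. This splitting does not respect self-adjointness, and the powers $P^n$ are then analysed through two Hilbert--Schmidt estimates and two inductions. The constant $\beta_a$ comes from a Minkowski inequality over the jump size, established by Riemann sums and a density argument. Here we remove the accepted moves that \emph{start or end} in $[-a,a]$. What remains is self-adjoint, and a single estimate of its quadratic form gives the entire maximum in (\ref{HL}).

The tools are classical. Atchad\'e and Perron \cite{AP07} treated the case where the whole integral part of $P$ is compact. The closest precedent for our decomposition is the proof of Proposition~2.1 of Guillarmou and Michel \cite{GM11}. For a ball walk, which has no rejection term, they conjugate the operator to the Lebesgue $\L^2$ space, cut it off on both sides, and bound the remainder by means of a Fourier multiplier. Such cut-offs go back to Persson's work on Schr\"odinger operators \cite{Per60}. The symmetrized Metropolis kernel is used for instance in \cite{CMST22}. Our estimate of the quadratic form is Schur's test \cite{Sch11}; for reversible Markov kernels it appears as inequality (9) of Taghvaei and Mehta \cite{TM20}. The contribution of this note is to show that these devices, taken together, give (\ref{HL}) at once and in a stronger form.

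For a countable state space, an analogue of (\ref{HL}) was obtained in \cite{HL15} from a Doeblin--Fortet inequality and the criterion of \cite{Hen93}. No such criterion is needed below.

\section{A bound for the essential spectral radius of $P$}\label{sec-bound}

For $x\in\R$ set
$$\gamma(x):=r(x)+\int_\R k(x,y)\,dy\ \in[0,+\infty].$$

\begin{theo}\label{main}
Assume that $\pi$ is positive and that $q$ is bounded. Then
\begin{equation}\label{new}
\forall a>0,\qquad r_{ess}(P)\le\widehat\alpha_a:=\max\Big(r_a\,,\,\sup_{|x|>a}\gamma(x)\Big).
\end{equation}
Under (i)--(ii) we have $\widehat\alpha_a\le\alpha_a$, so that (\ref{HL}) holds for every $a>0$.
\end{theo}

The rest of this section illustrates Theorem~\ref{main} and plays no part in its proof.

\begin{rem}
By (\ref{def-k}), $\gamma=PV/V$ with $V:=\pi^{-1/2}$. Hence a drift inequality $PV\le\delta V$ outside $[-a,a]$ gives $r_{ess}(P)\le\max(r_a,\delta)$ on $\L^2(\pi)$. This drift function is considered in \cite{HL15} and \cite[Rem.~1]{HL16} in connection with geometric ergodicity.
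\end{rem}

\begin{rem}
The proof of (\ref{new}) uses only one property of $[-a,a]$, namely that it has finite measure. It applies unchanged on $\R^d$, or on any $\sigma$-finite measure space, with any set of finite measure in place of $[-a,a]$.
\end{rem}

Now let $q(x,y):=\Delta(x-y)$, where $\Delta$ is an even continuous probability density vanishing outside $[-s,s]$. For even $\pi$, the upper bound in the next statement is \cite[Cor.~1]{HL16}. The lower bound comes from the usual method of weakly null test functions.

\begin{cor}\label{cor}
Let $q$ be as above and let $\pi$ be positive and continuous. Assume that the limits
$$\tau_\pm(u):=\lim_{x\to\pm\infty}\frac{\pi(x\pm u)}{\pi(x)}\in[0,1]$$
exist for all $u\in[0,s]$, and set $r_\infty:=\sup_{x\in\R}r(x)$. Then $r_\infty<1$ and
$$r_{ess}(P)=\max(r_\infty,\gamma_+,\gamma_-),\quad\text{where}\quad \gamma_\pm:=1-\int_0^s\Delta(u)\big(1-\sqrt{\tau_\pm(u)}\big)^2du .$$
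\end{cor}

\begin{proof}
For $u\in[0,s]$, the ratio $\pi(x\mp u)/\pi(x)$ tends to $1/\tau_\pm(u)\in[1,+\infty]$ as $x\to\pm\infty$. Hence $\limsup_{|x|\to\infty}r(x)\le1/2$. Since $r$ is continuous and everywhere less than $1$, we get $r_\infty<1$. Next,
$$\gamma(x)=1-\int_{-s}^s\Delta(u)\,\phi\Big(\frac{\pi(x+u)}{\pi(x)}\Big)du,\qquad \phi(z):=\min(1,z)-\min(z^{1/2},z^{-1/2}).$$
The function $\phi$ extends continuously to $[0,+\infty]$, and $\phi(z)+\phi(1/z)=(1-\sqrt z)^2$ for $z\in[0,1]$. By dominated convergence, $\gamma(x)\to\gamma_\pm$ as $x\to\pm\infty$. Letting $a\to+\infty$ in (\ref{new}) gives the upper bound.

For the lower bound, let $(f_j)$ be unit vectors of $\L^2(\pi)$ tending weakly to $0$. For $n\ge1$ and $C$ compact, the spectral theorem and Jensen's inequality give
$$|\langle Pf_j,f_j\rangle|^n\le\|P^nf_j\|\le\|P^n-C\|+\|Cf_j\|,$$
and $\|Cf_j\|\to0$. Thus $\limsup_j|\langle Pf_j,f_j\rangle|\le r_{ess}(P)$. Take $f_j:=1_{I_j}/\sqrt{|I_j|\,\pi}$, where $I_j$ is an interval of length $|I_j|$. This sequence is weakly null as soon as $\int_{I_j}\pi\to0$, and by (\ref{def-k})
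$$\langle Pf_j,f_j\rangle=\frac1{|I_j|}\int_{I_j}\Big(r(x)+\int_{I_j}k(x,y)\,dy\Big)dx .$$
The choice $I_j=[x_0,x_0+1/j]$ gives $r_{ess}(P)\ge r(x_0)$ for every $x_0$. The choice $I_j=\pm[j,2j]$ gives $r_{ess}(P)\ge\gamma_\pm$, because the integrand is nonnegative and equals $\gamma(x)$ at distance more than $s$ from the endpoints of $I_j$.
\end{proof}

In the examples, $\Delta(u):=\max(1-|u|,0)$ and $\pi$ is proportional to $e^{-W}$, where on each half-line $W(x)$ is either $|x|$ or $x^2/2$. Then $r_\infty\le1/2\le\gamma_\pm$. Indeed, if $|x|\ge1$, every move towards the origin is accepted. If $|x|\le1$ and $|u|\le1$, then $W(x+u)-W(x)\le3|u|/2$, so that $r(x)\le\frac32\int|u|\Delta(u)\,du=1/2$.

\begin{aex}[Laplace and Gauss distributions]
For $W(x)=|x|$ we have $\tau_\pm(u)=e^{-u}$, and
$$r_{ess}(P)=8e^{-1/2}-e^{-1}-7/2\approx0.984.$$
For $W(x)=x^2/2$ we have $\tau_\pm=0$ on $(0,1]$, and $r_{ess}(P)=1/2$. The two upper bounds computed in \cite{HL16} are therefore exact.
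\end{aex}

\begin{aex}[Unequal tails]\label{ex-mixed}
Let $W(x)=x^2/2$ for $x\le0$ and $W(x)=x$ for $x\ge0$. Corollary~\ref{cor} again gives $r_{ess}(P)\approx0.984$. However, for every $a>0$, the left tail forces $r'_a\ge1/2$ and the right tail forces
$$\beta_a\ge2\int_0^1(1-u)e^{-u/2}du=8e^{-1/2}-4>0.85 .$$
So $\alpha_a>1$ for all $a$: here (\ref{new}) proves quasi-compactness and (\ref{HL}) does not.
\end{aex}

\section{Proof of Theorem~\ref{main}}\label{sec-proof}

We use three textbook facts (see \cite[Chap.~VI]{RS80}). A square-integrable kernel defines a compact operator. The compact operators form a two-sided ideal. A bounded self-adjoint operator $S$ has norm $\sup_{\|g\|=1}|\langle Sg,g\rangle|$.

Let $B:=\R\setminus[-a,a]$ and $M:=\sup q$; we may assume $\widehat\alpha_a<\infty$. Multiplication by $\sqrt\pi$ is an isometry from $\L^2(\pi)$ onto $\L^2(dx)$. By (\ref{def-k}), it transforms $P$ into the bounded self-adjoint operator
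$$(\widetilde Pg)(x)=r(x)g(x)+\int_\R k(x,y)g(y)\,dy .$$
Write $\widetilde P=K+S$, where $K$ is the integral operator with symmetric kernel $k\,1_{\R^2\setminus B^2}$.

\medskip\noindent\emph{$K$ is compact.} Since $k$ is symmetric, $t(y,x)\le M$ and $\int t(x,y)\,dy\le1$,
\begin{equation}\label{HS}
\iint_{\R^2\setminus B^2}k(x,y)^2\,dx\,dy\le2\int_{-a}^a\int_\R t(x,y)\,t(y,x)\,dy\,dx\le4aM .
\end{equation}

\medskip\noindent\emph{$S$ has norm at most $\widehat\alpha_a$.} The operator $S=\widetilde P-K$ is bounded and self-adjoint. For $g\in\L^2(dx)$, the inequality $2uv\le u^2+v^2$ and the symmetry of $k$ give
\begin{equation}\label{Schur}
\begin{split}
|\langle Sg,g\rangle|&\le\int_\R r\,|g|^2\,dx+\iint_{B^2}k(x,y)\,\frac{|g(x)|^2+|g(y)|^2}{2}\,dx\,dy\\
&\le\int_{-a}^a r\,|g|^2\,dx+\int_B\gamma\,|g|^2\,dx\ \le\ \widehat\alpha_a\,\|g\|^2 .
\end{split}
\end{equation}

\medskip
Every term other than $S^n$ in the expansion of $(K+S)^n$ contains a factor $K$, so $\widetilde P^n-S^n$ is compact. Definition (\ref{def-ress}) then gives $r_{ess}(P)=r_{ess}(\widetilde P)\le\|S\|\le\widehat\alpha_a$, which is (\ref{new}). Finally, under (i)--(ii) and for $|x|>a$,
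$$\gamma(x)=r(x)+\int_{-s}^sk(x,x+u)\,du\le r'_a+\beta_a .$$
Hence $\widehat\alpha_a\le\alpha_a$. \qed

\section{Conclusion}

The bound (\ref{HL}) rests on the two estimates (\ref{HS}) and (\ref{Schur}). They differ from the argument of \cite{HL16} in two ways.
\begin{enumerate}
\item The cut-off is symmetric in the two endpoints of a move. This gives a decomposition of $P$ itself into a compact operator and an operator of norm at most $\alpha_a$, so the cross terms in $P^n$ need no separate study.
\item The remainder is bounded by its largest row integral, instead of one jump size at a time. The supremum over $x$ is then taken once, after the rejection and jump terms have been added. This is why continuity and finite range are not needed for (\ref{new}), and why the bound improves in Example~\ref{ex-mixed}.
\end{enumerate}
The eigenvalues of modulus greater than $r_{ess}(P)$, which are needed to compute the spectral gap itself, are not located by this argument.

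\end{document}
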